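# CLASSIFICATION OF THE SMOOTH METRICS ON A CONVEX BODY FOR WHICH MONOTONE TIKHONOV EQUILIBRIUM DYNAMICS CONVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$, $d\ge2$, be a compact convex set with nonempty interior, and let $g$ be a Riemannian metric which is smooth in a neighbourhood of $K$. We study the system
$$g_{u}(\dot u,y-u)+F(u,y)+\varepsilon(t)\langle\nabla R(u),y-u\rangle\ge0\qquad\forall y\in K,$$
where $F$ is a monotone equilibrium bifunction of bounded slope and $R$ is strongly convex. We determine all metrics for which some vanishing control $\varepsilon$ drives every trajectory, from every initial time and state, to the equilibrium set of every such $F$. Up to a conformal factor there are two families: the Hessian metrics of mirror descent, and the Monge metrics, for which each chord has the same length when measured at either end. For $d\ge3$ the second family is not contained in the first. For every other metric, some strongly monotone affine operator has a periodic orbit. We also prove that Tikhonov selection holds for all slow controls of bounded variation exactly when $g$ is conformally Hessian, and that ergodic means always approach the equilibria exactly when $g$ is Hessian. As applications, we treat a neural model with logarithmic multipliers for $C^1$ convex programs having a saddle point, and a Prox-Tikhonov algorithm in a Monge metric.

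*Mathematics Subject Classification.* 37N40, 49J40, 90C33, 53B12.

*Key words and phrases.* Monotone bifunction, Tikhonov regularization, mirror descent, Hessian metric, Killing tensor, periodic orbit.

## 1. Introduction

In all that follows, $\mathbb R^d$, $d\ge2$, carries its usual scalar product $\langle\cdot,\cdot\rangle$, and $K$ is a compact convex set with nonempty interior $\Omega$. Given a monotone bifunction $F:K\times K\to\mathbb R$, we write $S_F$ for the solution set of the equilibrium problem [3]
$$\text{find } x\in K \text{ with } F(x,y)\ge0\quad\forall y\in K.\tag{EP}$$

Continuing [5, 6], Balhag, Chbani and Riahi [2] studied in Hilbert space the system
$$\langle\dot u,y-u\rangle+F(u,y)+\varepsilon(t)\langle u,y-u\rangle\ge0\qquad\forall y\in K.$$
Three of their conclusions concern us. A constant control $\varepsilon>0$ gives convergence to the regularized equilibrium [2, Lemma 5.1]. An integrable vanishing control gives ergodic convergence [2, Theorem 5.4]. A vanishing, nonintegrable control of bounded variation gives convergence to the least norm equilibrium [2, Theorem 5.15].

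The application to convex programming in [2, §5.3.2] leads out of this framework. The multipliers enter it through $\ln(1+\lambda_i)$. In the variables where the problem is monotone, the scalar product multiplying the velocity then depends on the state. The same happens with other changes of variables and with state-dependent preconditioners. We therefore fix a Riemannian metric $g$, of class $C^\infty$ near $K$, and consider
$$u(t)\in K,\qquad g_{u}(\dot u,y-u)+F(u,y)+\varepsilon(t)\langle\nabla R(u),y-u\rangle\ge0\quad\forall y\in K,\tag{DEP$_g$}$$
with a strongly convex regularizer $R$. The question is: *for which metrics does the convergence theory of monotone dynamics hold?*

The known good metrics are the Hessians $g=\nabla^2h$, which give mirror descent [13]. They were studied for convex programs by Alvarez, Bolte and Brahic [1], and for monotone games by Mertikopoulos and Sandholm [12]. Special changes of variables are treated in [10, 11]. It is shown in [1] that Hessian metrics are exactly those for which all the fields $x\mapsto x-y$ are gradients. This tells us when the usual Lyapunov function, the Bregman distance, is available. It does not tell us whether convergence can hold for another reason.

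It can, and in exactly one other way. Call $g$ a *Monge metric* if
$$g_x(x-y,x-y)=g_y(x-y,x-y)\qquad\forall x,y\in K.\tag{1}$$
An example is the Heisenberg metric $dx_1^2+dx_2^2+(dx_3+x_1dx_2-x_2dx_1)^2$. These metrics are the positive definite Killing tensors of flat space. They are classical in the geometry of quadratic line complexes [8, 9], but to our knowledge they have not been used in monotone dynamics.

For the bifunctions described in Section 2, and with arbitrary initial times, we prove the following.

- Convergence for all strongly monotone problems holds if and only if $g$ is conformal to a Hessian metric or to a Monge metric. The same condition characterizes the existence of a vanishing control that works for all monotone problems, and $\varepsilon(t)=(1+t)^{-1/2}$ is then such a control (Theorem 6.3).
- Tikhonov selection holds for all slow controls of bounded variation if and only if $g$ is conformal to a Hessian metric (Theorem 6.4).
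- Ergodic means always approach $S_F$ if and only if $g$ is a Hessian metric (Theorem 6.5).

A Euclidean monotone flow has two Lyapunov functions, the distance to an equilibrium and the speed. Hessian metrics keep the first and Monge metrics keep the second. Theorem 6.3 says that, up to a change of time, nothing else gives convergence for all problems. All results are finite-dimensional and require $g$ to be smooth up to the boundary of $K$.

Sections 2 and 3 contain preliminaries and well-posedness, and Section 4 the convergence theorems. In Section 5 we attach to each affine plane a two-form which makes rotations spiral outwards unless it vanishes. In Section 6 we solve the resulting differential equations for $g$. Evaluated on complex null vectors they factor, and the two factors give the two families. Sections 7 and 8 treat the neural model and a discrete algorithm.

## 2. Monotone bifunctions and metrics

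The letters $c,C$ denote positive constants. Let $\mathcal F$ be the set of bifunctions $F:K\times K\to\mathbb R$ such that:

- $(H_1)$ $|F(x,y)|\le L\|x-y\|$ for some $L$;
- $(H_2)$ $F(x,y)+F(y,x)\le0$;
- $(H_3)$ $F(\cdot,y)$ is upper semicontinuous on segments;
- $(H_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

These are the hypotheses of [2], with $F(x,x)=0$ strengthened to a slope bound. They hold for $F_A(x,y)=\langle Ax,y-x\rangle$ when $A$ is continuous and monotone.

We use two standard facts [3]. First, for each continuous $v:K\to\mathbb R^d$ there is $x\in K$ with $F(x,y)+\langle v(x),y-x\rangle\ge0$ for all $y\in K$. Second (Minty's lemma), for $x\in K$ and $v\in\mathbb R^d$,
$$\big[F(x,y)+\langle v,y-x\rangle\ge0\ \ \forall y\in K\big]\iff\big[F(y,x)\le\langle v,y-x\rangle\ \ \forall y\in K\big].$$
Thus $S_F$ is nonempty, compact and convex. It is the zero set of the nonnegative lower semicontinuous function $G(x)=\sup_{y\in K}F(y,x)$.

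A *regularizer* is a $C^1$ function $R$ with $\langle\nabla R(x)-\nabla R(y),x-y\rangle\ge\nu\|x-y\|^2$ on $K$, for some $\nu>0$. We denote by $x^*$ its minimizer on $S_F$, and set $F_\varepsilon(x,y)=F(x,y)+\varepsilon\langle\nabla R(x),y-x\rangle$.

**Lemma 2.1.** *For $\varepsilon>0$, $F_\varepsilon$ has a unique equilibrium $x_\varepsilon$, and $x_\varepsilon\to x^*$ as $\varepsilon\to0$. If $F_\varepsilon(x,y)+\langle v,y-x\rangle\ge0$ for all $y\in K$, then $\|x-x_\varepsilon\|\le\|v\|/(\nu\varepsilon)$.*

*Proof.* Take $y=x_\varepsilon$ and add $F_\varepsilon(x_\varepsilon,x)\ge0$. This gives the estimate, and uniqueness. Since $F(x_\varepsilon,x^*)\le0$, we have $\langle\nabla R(x_\varepsilon),x^*-x_\varepsilon\rangle\ge0$, so $R(x_\varepsilon)\le R(x^*)$. Also $G(x_\varepsilon)\le C\varepsilon$. Hence $x^*$ is the only cluster point. ∎

The next lemma follows by variation of constants.

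**Lemma 2.2.** *Let $\varepsilon\ge0$ be locally integrable with $\int^\infty\varepsilon=\infty$, and let $r\in L^1$. If $W$ is locally absolutely continuous and $\dot W\le-c\varepsilon W+\delta\varepsilon+r$ for almost all large $t$, then $\limsup W\le\delta/c$.*

We identify $g_x$ with its matrix. For constant vectors $X,Y,Z$, put
$$\Gamma(X,Y,Z)=(\partial_Xg)(Y,Z),\qquad T(X,Y,Z)=\Gamma(X,Y,Z)-\Gamma(Y,X,Z).$$
The tensor $T$ is antisymmetric in $X,Y$, and
$$T(X,Y,Z)+T(Y,Z,X)+T(Z,X,Y)=0.\tag{2}$$

**Definition 2.3.** The metric $g$ is *Hessian* if $T=0$ on $K$. By the Poincaré lemma, this means $g=\nabla^2h$ on $K$ with $h$ smooth. It is *Monge* if $\Gamma(X,X,X)=0$ on $K$ for all $X$. It is *conformally Hessian* (respectively *conformally Monge*) if $e^{-f}g$ is Hessian (respectively Monge) for some $f$ smooth near $K$.

**Lemma 2.4.** *A metric is Monge if and only if (1) holds. Its entries are then polynomials of degree at most two.*

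*Proof.* The derivative of $s\mapsto g_{x+sX}(X,X)$ is $\Gamma(X,X,X)$, which gives the equivalence. Differentiate (1) twice in $y$ at a fixed interior point. The left side becomes $2g_x$, and the right side becomes a polynomial in $x$ of degree at most two. ∎

**Example 2.5.** Both $X$ and $x\wedge X$ are unchanged when $x$ moves in the direction $X$. So every metric which is a fixed quadratic form in $(X,x\wedge X)$ is Monge. For $d\ge3$ and $0\in\Omega$, take
$$g=\sum_{i\ne3}dx_i^2+(dx_3+x_1dx_2-x_2dx_1)^2.$$
At the origin, $T(e_1,e_2,e_3)=2$. Lemma 6.1 will show that this Monge metric is not conformally Hessian.

## 3. Existence and uniqueness

A *control* is a bounded measurable function $\varepsilon:[0,\infty[\to[0,\infty[$. It is *slow* if it is positive, locally Lipschitz, tends to $0$, and $\int_0^\infty\varepsilon=\infty$. It is *very slow* if moreover $\dot\varepsilon/\varepsilon^2\to0$. For instance, $(1+t)^{-a}$ is very slow for $0<a<1$.

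A *solution* is a locally absolutely continuous map $u:[t_0,\infty[\to K$, with any $t_0\ge0$, which satisfies (DEP$_g$) almost everywhere. Lemma 2.1 and the results of Sections 3 and 4 remain valid, with the same proofs, when the problem is posed on a nonempty compact convex subset of $K$.

**Theorem 3.1.** *Let $F\in\mathcal F$. For each regularizer, control, $t_0\ge0$ and $u_0\in K$, there is a unique solution with $u(t_0)=u_0$. It satisfies $\|\dot u\|\le C(1+\varepsilon)$. On bounded time intervals it depends continuously on the control, for the $L^1$ norm on uniformly bounded controls.*

*Proof.* **Step 1: existence.** By the first fact recalled in Section 2, we can choose successively $x_{n+1}\in K$ with
$$\frac1{\lambda_n}g_{x_{n+1}}(x_{n+1}-x_n,\,y-x_{n+1})+F_{\varepsilon_n}(x_{n+1},y)\ge0\qquad\forall y\in K.\tag{3}$$
Take $x_0=u_0$ and $\lambda_n=\lambda$, and let $\varepsilon_n$ be the mean of $\varepsilon$ on the $n$th time step. The choice $y=x_n$ gives $\|x_{n+1}-x_n\|\le C\lambda$. Along a sequence $\lambda\to0$, the piecewise affine interpolants therefore converge locally uniformly to a Lipschitz map $u$, and their derivatives converge weakly-$*$.

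By $(H_2)$, $(H_4)$ and Fatou's lemma, for every $y\in K$ and every bounded interval $I$,
$$\int_IF(y,u)\le\int_I\big[g_u(\dot u,y-u)+\varepsilon\langle\nabla R(u),y-u\rangle\big].$$
Shrink $I$ to a Lebesgue point of $(\dot u,\varepsilon)$. Lower semicontinuity and Minty's lemma give (DEP$_g$) at that point.

**Step 2: estimates.** For any solution, take $y=u(t-\tau)$, divide by $\tau$ and let $\tau\downarrow0$. This gives $g_u(\dot u,\dot u)\le(L+C\varepsilon)\|\dot u\|$.

Let $u,v$ be solutions with controls $\varepsilon,\varepsilon'$. Adding their inequalities, we get
$$g_u(\dot u,u-v)-g_v(\dot v,u-v)\le C|\varepsilon-\varepsilon'|.$$
The speeds are bounded and $g$ is Lipschitz, so
$$\frac d{dt}\,g_u(u-v,u-v)\le C\|u-v\|^2+C|\varepsilon-\varepsilon'|.$$
Gronwall's lemma concludes the proof. ∎

**Lemma 3.2.** *A solution for $g$ becomes a solution for $e^{-f}g$ in the time $s=t_0+\int_{t_0}^te^{-f(u)}$. This change preserves each of the following properties of the control: constant, nonincreasing, slow, very slow, $\dot\varepsilon\in L^1$, $\dot\varepsilon/\varepsilon\to0$.*

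*Proof.* We have $du/ds=e^{f}\dot u$, and $ds/dt$ lies between two positive constants. ∎

The next lemma allows us to build counterexamples on subsets of $K$.

**Lemma 3.3.** *Fix a regularizer, a nonempty compact convex set $Q\subset K$ and an affine monotone map $A$. There is $F\in\mathcal F$ whose equilibria are those of $F_A$ on $Q$, and such that every solution for $F_A$ on $Q$ with $\varepsilon\le1$ is a solution for $F$ on $K$.*

*Proof.* Set $F(x,y)=F_A(x,y)+N\big(\operatorname{dist}(y,Q)-\operatorname{dist}(x,Q)\big)$ with $N$ large. Along a solution on $Q$, the vector $v=g_u\dot u+Au+\varepsilon\nabla R(u)$ is bounded independently of $N$, and $\langle v,y-u\rangle\ge0$ for $y\in Q$. Hence $\langle v,y-u\rangle\ge-N\operatorname{dist}(y,Q)$ for $y\in K$. The same argument applies to equilibria. If $x\notin Q$ and $y$ is its projection on $Q$, then $F(x,y)<0$, so no equilibrium lies outside $Q$. ∎

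## 4. Asymptotic behaviour of solutions

In this section $F\in\mathcal F$, $R$ is a regularizer and $u$ is a solution.

### 4.1. Case of conformally Hessian metrics

For $g=\nabla^2h$ we use the standard tools of mirror descent [1, 13]. The Bregman distance $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ is comparable to $\|x-y\|^2$ on $K$. It satisfies $\frac d{dt}D(y,u)=-g_u(\dot u,y-u)$. Therefore
$$\frac d{dt}D(y,u)+F(y,u)\le\varepsilon\langle\nabla R(u),y-u\rangle\qquad\forall y\in K.\tag{4}$$
Integration and Jensen's inequality give
$$G\Big(\frac1\tau\int_t^{t+\tau}u\Big)\le\frac C\tau\Big(1+\int_t^{t+\tau}\varepsilon\Big).\tag{5}$$

For the Euclidean metric, the two conditions in (ii) below come from [6] and [4].

**Theorem 4.1.** *Let $g$ be conformally Hessian.*

*(i) If $\varepsilon>0$ is constant, then $u(t)\to x_\varepsilon$.*

*(ii) If $\varepsilon$ is slow, and $\dot\varepsilon\in L^1$ or $\dot\varepsilon/\varepsilon\to0$, then $u(t)\to x^*$.*

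*Proof.* By Lemma 3.2 we may assume $g=\nabla^2h$. For (i), take $y=x_\varepsilon$ in (4) to get $\frac d{dt}D(x_\varepsilon,u)\le-\nu\varepsilon\|u-x_\varepsilon\|^2$.

For (ii), put $E(t)=D(x^*,u(t))$ and $\ell(x)=\langle\nabla R(x^*),x^*-x\rangle$. Then (4) gives
$$\dot E\le-c\varepsilon E+\varepsilon\,\ell(u).$$
Fix $\delta>0$. Since $\ell\le0$ on $S_F$, the function $G$ is bounded away from zero on $K\cap\{\ell\ge\delta\}$. By (5), and because $\ell$ is affine, there is $\tau$ such that $\frac1\tau\int_t^{t+\tau}\ell(u)\le\delta$ for all large $t$. The function
$$b(t)=\frac1\tau\int_t^{t+\tau}(t+\tau-s)\,\ell(u(s))\,ds$$
is bounded, and $\dot b\le\delta-\ell(u)$ for large $t$. Thus $W=E+\varepsilon b$ satisfies
$$\dot W\le-c\varepsilon W+\varepsilon(\delta+c\varepsilon b)+\dot\varepsilon b.$$
Under either hypothesis, Lemma 2.2 gives $\limsup E=\limsup W\le2\delta/c$. Now let $\delta\to0$. ∎

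### 4.2. Case of conformally Monge metrics

Here we estimate the speed, as is done for a constant metric in [6] and [2, Theorem 5.15]. A variable metric adds the term $\frac12\Gamma(\dot u,\dot u,\dot u)$ to that computation, and the Monge condition removes it.

**Theorem 4.2.** *Let $g$ be conformally Monge.*

*(i) If $\varepsilon>0$ is constant, then $u(t)\to x_\varepsilon$.*

*(ii) If $\varepsilon$ is very slow, then $u(t)\to x^*$.*

*Proof.* We may assume that $g$ is Monge, and we treat both cases together. For $\tau>0$ put
$$v_\tau(t)=\frac{u(t+\tau)-u(t)}\tau,\qquad k_\tau(t)=\frac{\varepsilon(t+\tau)-\varepsilon(t)}\tau.$$
Write (DEP$_g$) at time $t$ with $y=u(t+\tau)$, and at time $t+\tau$ with $y=u(t)$. Add the two inequalities and divide by $\tau^2$. By $(H_2)$,
$$\frac{g_{u(t+\tau)}(\dot u(t+\tau),v_\tau)-g_{u(t)}(\dot u(t),v_\tau)}\tau\le-\nu\varepsilon\|v_\tau\|^2+C|k_\tau|\,\|v_\tau\|.$$
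The left side equals $\frac12\frac d{dt}g_u(v_\tau,v_\tau)+e_\tau$, where
$$e_\tau=\frac{g_{u(t+\tau)}-g_{u(t)}}\tau\big(\dot u(t+\tau),v_\tau\big)-\frac12\Gamma(\dot u,v_\tau,v_\tau).$$
As $\tau\to0$, both $v_\tau$ and $\dot u(\cdot+\tau)$ stay bounded and converge to $\dot u$ in $L^1_{loc}$. Hence $e_\tau\to\frac12\Gamma(\dot u,\dot u,\dot u)=0$ in $L^1_{loc}$. By Young's inequality,
$$\frac d{dt}g_u(v_\tau,v_\tau)+c\varepsilon\,g_u(v_\tau,v_\tau)\le C\frac{k_\tau^2}\varepsilon-2e_\tau.$$

Multiply by $\exp(c\int\varepsilon)$, integrate between two points $t_1<t$ at which $u$ is differentiable, and let $\tau\to0$. We obtain $g_u(\dot u,\dot u)\le P$ almost everywhere after $t_1$, where $P\ge0$ solves
$$\dot P+c\varepsilon P=C\dot\varepsilon^2/\varepsilon,\qquad P(t_1)=g_u(\dot u,\dot u)(t_1).$$
The quotient $q=P/\varepsilon^2$ satisfies
$$\dot q=-\varepsilon\Big(c+\frac{2\dot\varepsilon}{\varepsilon^2}\Big)q+C\varepsilon\Big(\frac{\dot\varepsilon}{\varepsilon^2}\Big)^2,$$
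so $q\to0$ by Lemma 2.2. Lemma 2.1 with $v=g_u\dot u$ gives $\|u(t)-x_{\varepsilon(t)}\|\le C\sqrt{q(t)}$ almost everywhere. Since $u$ is continuous, both assertions follow. ∎

## 5. An obstruction in each affine plane

Let $\Pi$ be an affine plane meeting $\Omega$. For a constant vector $Z$ parallel to $\Pi$, consider the one-form $\alpha_Z=g(Z,\cdot)$ on $\Pi\cap\Omega$. Then $d\alpha_Z(X,Y)=T(X,Y,Z)$. There is a unique one-form $\theta_\Pi$ such that
$$d\alpha_Z=\theta_\Pi\wedge\alpha_Z\qquad\text{for all such } Z.\tag{6}$$
To see this, take a basis $X,Y$ of the direction of $\Pi$ and put
$$g_{11}=g(X,X),\quad g_{12}=g(X,Y),\quad g_{22}=g(Y,Y),\quad\Delta=g_{11}g_{22}-g_{12}^2.$$
With $T_1=T(X,Y,X)$ and $T_2=T(X,Y,Y)$, the linear system (6) has the unique solution
$$\theta_\Pi(X)=\frac{N_1}\Delta,\quad\theta_\Pi(Y)=\frac{N_2}\Delta,\qquad N_1=g_{11}T_2-g_{12}T_1,\quad N_2=g_{12}T_2-g_{22}T_1.\tag{7}$$
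Replacing $g$ by $e^{-f}g$ replaces $\theta_\Pi$ by $\theta_\Pi-df$. So $d\theta_\Pi$ depends only on the conformal class of $g$.

Fix a closed disc $Q\subset\Pi\cap\Omega$ with centre $p$. Write $x-p=w+z$, with $w$ parallel and $z$ orthogonal to $\Pi$. Let $\sigma$ be a constant area form on $\Pi$, extended to $\mathbb R^d$ by orthogonal projection, and write $d\theta_\Pi=\kappa\sigma$. For $\mu\ge0$, define an affine monotone map by
$$\langle A_\mu x,Y\rangle=-\sigma(w,Y)+\mu\langle w,Y\rangle.$$
Its only equilibrium on $Q$ is $p$. For $\mu>0$ this follows from strong monotonicity on $\Pi$. For $\mu=0$ it follows from $\langle A_0x,y-x\rangle=-\sigma(w,y-p)$.

In the relative interior of $Q$, the system for $F_{A_\mu}$ with $\varepsilon=0$ reads $\dot u=\mathcal X_\mu(u)$, where $\mathcal X_\mu$ is tangent to $\Pi$ and
$$g(\mathcal X_\mu,Y)=\sigma(w,Y)-\mu\langle w,Y\rangle\qquad\text{for } Y\text{ parallel to }\Pi.$$
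This field vanishes only at $p$.

**Lemma 5.1.** *There are smooth functions $f,V,\gamma$ on $Q$ such that $c\|w\|^2\le V\le C\|w\|^2$, $\gamma=O(\|w\|^2)$ and*
$$dV(\mathcal X_\mu)=-\mu e^{-f}\|w\|^2+\gamma\,\sigma(w,\mathcal X_\mu).\tag{8}$$
*In particular $dV(\mathcal X_0)=\gamma\,g(\mathcal X_0,\mathcal X_0)$. If $\kappa>0$ on $Q$, then $\gamma>0$ on $Q\setminus\{p\}$. If $\kappa=0$ on $Q$, then $\gamma=0$.*

*Proof.* Take $p$ as origin. For a one-form $\beta$ with $d\beta=k\sigma$, the Poincaré homotopy formula reads
$$\beta=d\Big(\int_0^1\beta_{sw}(w)\,ds\Big)+\Big(\int_0^1s\,k(sw)\,ds\Big)\sigma(w,\cdot).\tag{9}$$
Applied to $\theta_\Pi$, it gives $\theta_\Pi=df+b\,\sigma(w,\cdot)$ with $b(w)=\int_0^1s\,\kappa(sw)\,ds$.

Put $\tilde g=e^{-f}g$ and $\omega=\tilde g_w(w,\cdot)$. By (6) for $\tilde g$ and the symmetry of $\tilde g$,
$$d\omega=b\,\sigma(w,\cdot)\wedge\omega=-b\,\tilde g_w(w,w)\,\sigma.$$
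Now (9), applied to $\omega$, gives $dV=\omega+\gamma\,\sigma(w,\cdot)$, where
$$V(w)=\int_0^1s\,\tilde g_{sw}(w,w)\,ds,\qquad\gamma(w)=\int_0^1s^3\,b(sw)\,\tilde g_{sw}(w,w)\,ds.$$
Finally, $\omega(\mathcal X_\mu)=-\mu e^{-f}\|w\|^2$ and $\sigma(w,\mathcal X_0)=g(\mathcal X_0,\mathcal X_0)$. ∎

**Proposition 5.2.** *Suppose that $d\theta_\Pi\ne0$ at $p\in\Pi\cap\Omega$. Choose the sign of $\sigma$ and the radius of $Q$ so that $\kappa>0$ on $Q$.*

*(i) For each regularizer there are $F\in\mathcal F$ with $S_F=\{p\}$, $u_0\in K$ and $\varepsilon_0>0$ with the following property. Whenever $\varepsilon\le\varepsilon_0$ on $[t_0,\infty[$, the solution with $u(t_0)=u_0$ stays at a positive distance from $p$.*

*(ii) For small $\mu>0$, the field $\mathcal X_\mu$ has a nonconstant periodic orbit in the relative interior of $Q$.*

*(iii) For some strongly monotone affine map $B$ on $\mathbb R^d$, the equation $g_u\dot u+Bu=0$ has a nonconstant periodic orbit in $\Omega$.*

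*Proof.* Fix $v_0>0$ smaller than the minimum of $V$ on the boundary circle of $Q$.

(i) On the compact band $\{v_0/2\le V\le v_0\}$ we have $dV(\mathcal X_0)\ge c$. In this band, a solution for $F_{A_0}$ on $Q$ satisfies $\dot u=\mathcal X_0(u)+O(\varepsilon)$. So $\frac d{dt}V(u)>0$ there if $\varepsilon_0\le1$ is small. If $V(u_0)=v_0$, then $V(u(t))\ge v_0$ for all $t\ge t_0$. Apply Lemma 3.3.

(ii) Fix $\mu>0$ so small that $dV(\mathcal X_\mu)>0$ on $\{V=v_0\}$. The last term of (8) is $O(\|w\|^4)$. Hence $dV(\mathcal X_\mu)<0$ on $\{V=v_1\}$ for some $v_1\in\,]0,v_0[$. The compact set $\{v_1\le V\le v_0\}$ is invariant backward in time and contains no zero of the field. By the Poincaré–Bendixson theorem it contains a periodic orbit. This argument applies equally to every $C^1$ field on $Q$ which is uniformly close to $\mathcal X_\mu$.

(iii) If $d=2$, take $B=A_\mu$. Otherwise let $Bx=A_\mu x+z/\delta$ with $\delta>0$, and put $z=\delta\zeta$. Write $a(w)=A_\mu x$, and let $M_{ij}$ be the blocks of $g^{-1}$ at $p+w+\delta\zeta$. The equation becomes
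$$\dot w=-M_{11}a(w)-M_{12}\zeta,\qquad\delta\dot\zeta=-M_{21}a(w)-M_{22}\zeta.$$
For $\delta=0$, the right side of the second equation vanishes on the graph $\zeta_0(w)=-M_{22}^{-1}M_{21}a(w)$. Its derivative in $\zeta$ is the negative definite matrix $-M_{22}$.

Under these conditions, Fenichel's theorem [7] provides, for small $\delta>0$, a locally invariant $C^1$ graph $\zeta=\zeta_\delta(w)$ over $Q$, with $\zeta_\delta\to\zeta_0$ uniformly. On this graph, $w$ follows a $C^1$ planar field which converges uniformly to
$$-(M_{11}-M_{12}M_{22}^{-1}M_{21})\,a(w).$$
The matrix in parentheses is the inverse of the restriction of $g$ to $\Pi$, so this limit is $\mathcal X_\mu$. The proof of (ii) gives the periodic orbit. ∎

## 6. Classification of the metrics

### 6.1. The equations $d\theta_\Pi=0$

Consider the following conditions at a point, where $\vartheta$ and $\eta$ are linear forms:
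$$T(X,Y,Z)=\vartheta(X)g(Y,Z)-\vartheta(Y)g(X,Z)\quad\forall X,Y,Z,\tag{CH}$$
$$\Gamma(X,X,X)=\eta(X)g(X,X)\quad\forall X.\tag{CM}$$
Both are conformally invariant: passing to $e^{-f}g$ subtracts $df$ from $\vartheta$ and from $\eta$. The polarized form of (CM) is
$$\Gamma(X,Y,Y)+2\Gamma(Y,Y,X)=\eta(X)g(Y,Y)+2\eta(Y)g(X,Y).\tag{10}$$
Taking traces in a $g$-orthonormal basis shows that the only candidates are
$$\vartheta(X)=\frac1{d-1}\sum_iT(X,e_i,e_i),\qquad\eta(X)=\frac1{d+2}\sum_i\big[\Gamma(X,e_i,e_i)+2\Gamma(e_i,e_i,X)\big].$$
We take these formulas as definitions. Then $\vartheta$ and $\eta$ are smooth near $K$, and each condition is the vanishing of a tensor which depends analytically on $g$ and its first derivatives. Below, orthonormality refers to $g$.

**Lemma 6.1.** *Let $d\ge3$. Condition (CH) holds at a point if and only if $T$ vanishes there on all orthonormal triples.*

*Proof.* Necessity is clear. Conversely, let $(e_i)$ be an orthonormal basis and let $i,j,k$ be distinct. The triple $\big(e_k,(e_i+e_j)/\sqrt2,(e_i-e_j)/\sqrt2\big)$ gives $T(e_k,e_i,e_i)=T(e_k,e_j,e_j)$. This common value is $\vartheta(e_k)$. Hence (CH) holds on all triples of basis vectors. ∎

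**Proposition 6.2.** *Suppose that $d\theta_\Pi=0$ on $\Pi\cap\Omega$ for every affine plane $\Pi$. If $g$ is not conformally Hessian, then $d\ge3$, (CH) fails somewhere in $\Omega$, and $g$ is conformally Monge.*

*Proof.* **Step 1: the case where (CH) holds throughout $\Omega$.** By (6), this is always the case for $d=2$. The restriction of $\vartheta$ to each plane is $\theta_\Pi$, so $\vartheta$ is closed. Integration along rays from a point of $\Omega$ gives $f$, smooth near $K$, with $\vartheta=df$ on $K$. Then $e^{-f}g$ is Hessian.

From now on $d\ge3$, and the open set $U\subset\Omega$ on which (CH) fails is nonempty.

**Step 2: at each point of $\Omega$, (CH) or (CM) holds.** By (7),
$$\Delta^2\,d\theta_\Pi(X,Y)=\Delta(\partial_XN_2-\partial_YN_1)-N_2\,\partial_X\Delta+N_1\,\partial_Y\Delta.$$
At a fixed point, the right side is a polynomial in $(X,Y)$. It vanishes for all independent real vectors, and hence for all complex vectors, the tensors being extended complex-multilinearly.

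Take an orthonormal basis, $X=e_1+ie_2$ and $Y=e_3$. At the point considered, $g_{11}=g_{12}=0$ and $g_{22}=1$. So $\Delta=N_1=0$, $N_2=-T_1$ and $\partial_X\Delta=\Gamma(X,X,X)$. The identity reduces to
$$\Gamma(X,X,X)\cdot T(X,e_3,X)=0.\tag{11}$$
Both factors are real-analytic functions on the connected manifold of positively oriented orthonormal bases. One of them therefore vanishes identically. Changing the sign of $e_3$ shows that the orientation plays no role.

Suppose that the first factor vanishes. Every nonzero complex vector with $g(X,X)=0$ is a multiple of some $e_1+ie_2$. So the cubic $\Gamma(X,X,X)$ vanishes on the complex null cone of $g$. The quadratic form $g(X,X)$ is irreducible for $d\ge3$, hence it divides the cubic. This is (CM).

Suppose that the second factor vanishes. Its imaginary part gives $T(e_2,e_3,e_1)=T(e_3,e_1,e_2)$ for all orthonormal triples. By (2), $T$ vanishes on these triples, and Lemma 6.1 gives (CH).

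**Step 3: $\eta$ is closed on the interior $O$ of the subset of $\Omega$ where (CM) holds.** Let $\Pi$ be a plane meeting $O$, and let $e_1,e_2$ be an orthonormal basis of its direction at a point of $O$. For $X$ parallel to $\Pi$, put $\chi(X)=\sum_{i=1}^2\Gamma(e_i,e_i,X)$. We have $\sum_{i=1}^2\Gamma(X,e_i,e_i)=\partial_X\log\Delta$. Taking traces along $\Pi$ in (6) and (10) gives
$$\theta_\Pi=d\log\Delta-\chi,\qquad4\eta|_\Pi=d\log\Delta+2\chi.$$
Thus $4\eta|_\Pi=3\,d\log\Delta-2\theta_\Pi$ is closed for every $\Pi$, and so $d\eta=0$ on $O$.

**Step 4: $O=\Omega$.** By Step 2, $U\subset O$. Let $O_0$ be a component of $O$ which meets $U$.

By Step 3, $g$ is conformal to a Monge metric on every ball in $O$. By Lemma 2.4, the normalized metric $\hat g=g/\operatorname{tr}g$ is therefore analytic on $O$. Let $k$ be the polynomial Monge metric obtained on one ball of $O_0$. Analytic continuation gives $k=(\operatorname{tr}k)\hat g$ on $O_0$, and hence on its closure.

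Identity (1) for $k$ is polynomial, so it holds on all of $\mathbb R^d$. Choosing $y\ne x$ in the initial ball, we get $k_x(x-y,x-y)>0$ for any $x$. It follows that $\operatorname{tr}k>0$ on the closure of $O_0$.

Suppose that $O_0$ has a boundary point $x_0\in\Omega$. Then $\hat k=k/\operatorname{tr}k$ is an analytic metric on the connected union of $O_0$ and a small ball around $x_0$. Since $x_0\notin O$, it is a limit of points where (CM) fails. By Step 2, (CH) holds in a neighbourhood of each of these points. So the tensor expressing (CH) for $\hat g$ vanishes to infinite order at $x_0$.

The corresponding tensor for $\hat k$ agrees with it on $O_0$, and so has the same Taylor series at $x_0$. Being analytic, it vanishes on $O_0$. This contradicts $O_0\cap U\ne\emptyset$.

Hence $O_0=\Omega$. As in Step 1, $\eta=df$ on $K$ with $f$ smooth near $K$, and $e^{-f}g$ is Monge. ∎

### 6.2. Case of constant and vanishing controls

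Recall that solutions may start at any time $t_0\ge0$.

**Theorem 6.3.** *Let $K\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior $\Omega$, and let $g$ be a smooth Riemannian metric near $K$. The following are equivalent.*

*(a) The metric $g$ is conformally Hessian or conformally Monge.*

*(b) For every $F\in\mathcal F$, every regularizer and every very slow control, every solution converges to $x^*$.*

*(c) There are a regularizer and a control tending to $0$ such that $\operatorname{dist}(u(t),S_F)\to0$ for every $F\in\mathcal F$ and every solution $u$.*

*(d) For every $F\in\mathcal F$, every regularizer and every constant control $\varepsilon>0$, every solution converges to $x_\varepsilon$.*

*(e) For no strongly monotone affine map $B$ does $g_u\dot u+Bu=0$ have a nonconstant periodic orbit in $\Omega$.*

*(f) For every affine plane $\Pi$, $d\theta_\Pi=0$ on $\Pi\cap\Omega$.*

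*Proof.* Theorems 4.1 and 4.2 show that (a) implies (b) and (d). Clearly (b) implies (c). To see that (d) implies (e), write $B=(B-\varepsilon I)+\varepsilon I$ with $B-\varepsilon I$ monotone, and take $R=\frac12\|\cdot\|^2$.

If (f) fails, then (c) fails by Proposition 5.2(i) with $t_0$ large, and (e) fails by Proposition 5.2(iii). Finally, (f) implies (a) by Proposition 6.2. ∎

### 6.3. Case of controls with bounded variation

These controls separate the two families.

**Theorem 6.4.** *For $K$ and $g$ as in Theorem 6.3, the following are equivalent.*

*(a) The metric $g$ is conformally Hessian.*

*(b) For every $F\in\mathcal F$, every regularizer and every slow control with $\dot\varepsilon\in L^1$, every solution converges to $x^*$.*

*(c) The conclusion of (b) holds for nonincreasing slow controls and the regularizers $\frac12\|\cdot-a\|^2$, $a\in\mathbb R^d$.*

*Proof.* By Theorem 4.1, only (c)⇒(a) needs proof. Suppose that (c) holds and (a) fails. By Theorem 6.3, Proposition 6.2 and Lemma 3.2, we may assume that $g$ is Monge and that (CH) fails at some $p\in\Omega$. Lemma 6.1 gives an orthonormal triple at $p$ with $\tau_0=T(e_1,e_2,e_3)\ne0$.

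Use the coordinates $x=p+w_1e_1+w_2e_2+ze_3$ on the affine space $\Sigma$ which the triple spans at $p$. Let
$$Q=\{|w|^2+z^2\le r^2\}\subset\Sigma\cap\Omega,\qquad\langle Ax,Y\rangle=-\sigma(x-p,Y),$$
where $\sigma$ is a constant alternating extension of $dw_1\wedge dw_2$ to $\mathbb R^d$. The equilibria of $F_A$ on $Q$ form the axis $\{w=0\}\cap Q$. We work on $Q$.

**Step 1: for small $r$ and $\varepsilon=0$, every solution starting off the axis reaches the boundary sphere of $Q$.** In the relative interior of $Q$, the equation is
$$g_u\dot u=(-w_2,w_1,0).$$
Differentiate it and pair the result with $\dot u$. Since $\Gamma(\dot u,\dot u,\dot u)=0$, the quantity $g_u(\dot u,\dot u)$ is constant. Hence $|w|$ stays bounded away from zero.

The matrix of $g$ at $p$ is the identity, so $\dot w=(-w_2,w_1)+O(r|w|)$. The third equation reads $\dot z=-\beta(w,z)\cdot\dot w$, where $\beta_i=g_{i3}/g_{33}=O(r)$. At $p$ we have $\partial_1\beta_2-\partial_2\beta_1=\tau_0$.

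Put $W=z+\beta(w/2,z)\cdot w$. Then
$$\begin{aligned}\dot W&=\big(\beta(w/2,z)-\beta(w,z)\big)\cdot\dot w+\tfrac12\big(D_w\beta(w/2,z)\,\dot w\big)\cdot w+\dot z\,\partial_z\beta(w/2,z)\cdot w\\&=-\tfrac12\tau_0(w_1\dot w_2-w_2\dot w_1)+O(r|w|^2)\\&=\big(-\tfrac12\tau_0+O(r)\big)|w|^2.\end{aligned}$$
For small $r$, this derivative has a fixed sign and is bounded away from zero along the solution. Since $W$ is bounded on $Q$, the claim follows.

**Step 2: construction of the control.** Choose $a\in\Sigma$ with $a\ne p$ and $\langle a-p,e_3\rangle=0$, and let $R=\frac12\|\cdot-a\|^2$. Then $x^*=p$, and $a$ is off the axis.

There is $\varepsilon_1\in\,]0,1]$ such that $x_\varepsilon$ lies in the relative interior of $Q$ for $0<\varepsilon\le\varepsilon_1$. These points are off the axis, since otherwise their defining inequality would give $x_\varepsilon=a$.

Start from any point with the control $\varepsilon_1$. Once the control has reached a value $\varepsilon_n$, keep it there for a time at least $1/\varepsilon_n$. By Theorem 4.2(i), we can prolong this phase until the state is off the axis.

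From that state, the zero control would lead to the boundary sphere in finite time, by Step 1. Lower the control linearly, over a short time, to a small positive value $\varepsilon_{n+1}\le\varepsilon_n/2$, and hold it there. By Theorem 3.1, if the transition time and $\varepsilon_{n+1}$ are small enough, the solution reaches the set $\{|w|^2+z^2\ge r^2/4\}$. Then repeat.

The resulting control is slow and nonincreasing, and the solution does not converge to $p$. By Lemma 3.3, this contradicts (c). ∎

### 6.4. Ergodic means

**Theorem 6.5.** *For $K$ and $g$ as in Theorem 6.3, the metric $g$ is Hessian if and only if*
$$\operatorname{dist}\Big(\frac1\tau\int_{t_0}^{t_0+\tau}u,\ S_F\Big)\to0\qquad(\tau\to\infty)$$
*for every $F\in\mathcal F$ and every solution with $\varepsilon=0$. For Hessian $g$, the same holds for all vanishing controls and all integrable controls.*

*Proof.* The assertions for Hessian $g$ follow from (5).

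Suppose that $T\ne0$ at a point of $\Omega$. Then $T(X,Y,X)\ne0$ there for some $X,Y$, since otherwise $T$ would be alternating, and hence zero by (2). In the plane $\Pi$ through this point with directions $X,Y$, choose an open disc $Q_0\subset\Omega$ on which $d\alpha_X$ does not vanish.

We claim that some field $\mathcal X_\mu$, $\mu\ge0$, has a nonconstant periodic orbit in a disc $Q\subset Q_0$. If $d\theta_\Pi\ne0$ somewhere in $Q_0$, this is Proposition 5.2(ii). Otherwise $V$ is conserved by $\mathcal X_0$, by Lemma 5.1, and we apply the Poincaré–Bendixson theorem to a small level set of $V$.

This orbit is a Jordan curve, bounding a region $J\subset Q$. Let $\tau$ be its least period and $\bar u$ its time average. By Green's formula,
$$\tau\langle A_\mu\bar u,X\rangle=-\oint\alpha_X=\pm\int_Jd\alpha_X\ne0.$$
So $\bar u$ is not the centre of $Q$, which is the only equilibrium. Lemma 3.3 transfers the example to $K$. ∎

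**Example 6.6.** Running a Euclidean system in the variables $(x_1,x_2+\phi(x_1))$ amounts to using the metric
$$g=dx_1^2+(dx_2+\phi'(x_1)\,dx_1)^2.$$
Formula (7) gives $\theta_\Pi=-\phi''(\phi'\,dx_1+dx_2)$ and $d\theta_\Pi=-\phi'''\,dx_1\wedge dx_2$.

- If $\phi$ is affine, the metric is Hessian.
- If $\phi(x_1)=x_1^2/2$, then $g=e^{-\psi}\nabla^2e^{\psi}$ with $\psi=x_2+x_1^2/2$. Tikhonov selection holds, but ergodic means of the unregularized flow can miss the equilibrium.
- If $\phi(x_1)=x_1^3$, every open set contains a periodic orbit of some strongly monotone affine problem.

## 7. Neural model for convex programming

Let $\varphi_0,\dots,\varphi_m$ be convex $C^1$ functions on $\mathbb R^n$. Consider the problem of minimizing $\varphi_0$ subject to $x\ge0$ and $\varphi_i(x)\le0$ for $1\le i\le m$. The model of [2, §5.3.2] is
$$\begin{cases}\dot x+\nabla\varphi_0(x)+\sum_i\ln(1+\lambda_i)\nabla\varphi_i(x)+\varepsilon x\in-N_{\mathbb R^n_+}(x),\\[2pt]\dot\lambda_i-\dfrac{\varphi_i(x)}{1+\lambda_i}+\varepsilon\lambda_i\in-N_{\mathbb R_+}(\lambda_i).\end{cases}\tag{12}$$
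The argument for [2, Corollary 3] uses concavity of $\ln(1+\lambda_i)\varphi_i(x)$ in $\lambda_i$, which fails where $\varphi_i(x)<0$. The conclusion is nevertheless true when a saddle point exists, because the underlying metric is Hessian.

**Corollary 7.1.** *Suppose that $\varphi_0(x)+\sum_i\xi_i\varphi_i(x)$ has a saddle point on $\mathbb R^n_+\times\mathbb R^m_+$, and that $\varepsilon$ is slow with $\dot\varepsilon\in L^1$. Then every locally absolutely continuous solution of (12) on $[0,\infty[$ converges, and $x(t)$ tends to the least norm solution of the program.*

*Proof.* Put $\xi_i=\ln(1+\lambda_i)$ and $u=(x,\xi)$, and multiply the second line of (12) by $e^{\xi_i}$. We obtain (DEP$_g$) on the orthant, for the monotone saddle operator of the Lagrangian, with $g=\nabla^2h$ and
$$h=\tfrac12\|x\|^2+\tfrac14\sum_ie^{2\xi_i},\qquad R=\tfrac12\|x\|^2+\tfrac12\sum_i(e^{\xi_i}-1)^2.$$
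Both functions are strongly convex on the orthant. Let $u^*$ minimize $R$ over the saddle points. The saddle set is the product of the primal and dual solution sets, so the first component of $u^*$ is the least norm solution.

Inequality (4) does not use compactness. It gives $\frac d{dt}D(u^*,u)\le\varepsilon(R(u^*)-R(u))$. The right side is negative outside a bounded set, so $u$ is bounded.

Take $K=[0,N]^{n+m}$, with $N$ larger than all coordinates of $u^*$ and of the trajectory. The equilibrium set on $K$ is convex and coincides with the saddle set near $u^*$. Hence $u^*$ minimizes $R$ on it, and Theorem 4.1 applies. ∎

## 8. Convergence of the Prox-Tikhonov algorithm in a Monge metric

Identity (1) carries the speed estimate over to the implicit scheme (3), with no discretization error. This gives a counterpart of [2, Theorem 7.3].

**Theorem 8.1.** *Let $g$ be Monge, $F\in\mathcal F$, and let $R$ be a regularizer. Let $\lambda_n,\varepsilon_n>0$ satisfy*
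$$\varepsilon_n\to0,\qquad\sum_n\lambda_n\varepsilon_n=\infty,\qquad|\varepsilon_n-\varepsilon_{n-1}|=o(\lambda_n\varepsilon_n^2).$$
*Then every sequence in $K$ satisfying (3) converges to $x^*$.*

*Proof.* Put $v_n=(x_{n+1}-x_n)/\lambda_n$. By (1), we can define $s_n\ge0$ by
$$s_n^2=g_{x_{n+1}}(v_n,v_n)=g_{x_n}(v_n,v_n).$$
Add (3) at step $n$ with $y=x_n$ to (3) at step $n-1$ with $y=x_{n+1}$, and divide by $\lambda_n$. We get
$$s_n^2+\nu\lambda_n\varepsilon_n\|v_n\|^2\le g_{x_n}(v_{n-1},v_n)+C|\varepsilon_n-\varepsilon_{n-1}|\,\|v_n\|.$$
The Cauchy–Schwarz inequality at $x_n$ bounds the first term on the right by $s_{n-1}s_n$. Thus, with $a_n=c\lambda_n\varepsilon_n$,
$$(1+a_n)s_n\le s_{n-1}+C|\varepsilon_n-\varepsilon_{n-1}|.$$

Let $q_n=s_n/\varepsilon_n$ and fix $\delta>0$. Since $|\varepsilon_{n-1}/\varepsilon_n-1|=o(a_n)$, for large $n$ we have
$$(1+a_n)q_n\le(1+a_n/2)q_{n-1}+\delta a_n/2.$$
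Equivalently,
$$q_n-\delta\le\frac{1+a_n/2}{1+a_n}\,(q_{n-1}-\delta).$$
The product of these factors tends to $0$ because $\sum a_n=\infty$. Hence $\limsup q_n\le\delta$, and so $q_n\to0$. By Lemma 2.1, $\|x_{n+1}-x_{\varepsilon_n}\|\le Cq_n$ and $x_{\varepsilon_n}\to x^*$. ∎
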